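# SGD with Large Learning Rates: Lower Bounds & Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a separable dataset of size $n$, SGD with a large constant stepsize reaches cross-entropy loss $\mathcal O(n/T^2)$ after a burn-in of order $n$ steps (Emmanouilidis et al., 2026b). We determine how much acceleration is possible when the guarantee may not depend on $n$. For binary logistic regression on a fixed distribution that fills a convex body in $\mathbb R^d$, the best constant stepsize gives expected loss $\widetilde\Theta(T^{-1-2/d})$ on generic polytopes and $\widetilde\Theta(T^{-1-4/(d+1)})$ on round bodies. The rate $T^{-2}$ is therefore unattainable on a three-dimensional cube and on a four-dimensional ball. We also construct one planar distribution, of constant margin, on which no constant stepsize improves polynomially on $1/T$. The lower bounds hold for the training loss of a random dataset whenever $n\gtrsim T\ln T$, so the linear burn-in is essentially necessary.

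**Keywords:** Edge of Stability, Large Stepsizes, SGD, Lower Bounds

## 1 Introduction

Stochastic Gradient Descent (SGD) repeats the update
$$w_{t+1}=w_t-\eta g_t,\qquad \mathbb E[g_t\mid w_t]=\nabla L(w_t).$$
Classical analyses take $\eta$ small compared with the inverse curvature. For logistic regression on separable data, this gives a loss of order $1/T$ (Nacson et al., 2019).

Training in practice often violates this restriction (Cohen et al., 2021), and doing so can provably help. Wu et al. (2024) showed that full-batch gradient descent (GD) with $\eta\asymp T$ attains loss $\widetilde{\mathcal O}(T^{-2})$. Their bound for SGD on fresh samples showed no comparable gain, and they asked whether one exists.

Emmanouilidis et al. (2026b) recently obtained the $T^{-2}$ rate for SGD on a finite dataset. Their constant is proportional to $n$, and their guarantee begins only after many passes through the data. It does not cover single-pass training or streaming data. This leads to our question:

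> *How much can a large stepsize accelerate SGD before the data repeat?*

We show that the answer is determined by the shape of the data distribution near the boundary of its support. An iterate may misclassify a region so small that SGD never samples it, and no stepsize corrects an error that is never observed. A larger stepsize lowers the loss of the other runs but makes these runs more costly. The two effects balance at an exponent that we compute.

**Our contributions.**

1. **Lower bounds for every constant stepsize.** On a fixed distribution whose caps of depth $s$ have mass of order $s^\alpha$, in the sense of Definition 2.3, every stepsize has expected loss $\widetilde\Omega(T^{-1-2/\alpha})$. Here $\alpha=d$ for polytopes and $\alpha=(d+1)/2$ for round bodies.
2. **Matching upper bounds.** A stepsize $\widetilde\Theta(T^{1/\alpha})$ attains this rate. This answers the question of Wu et al. (2024) in its original streaming form, with the exact exponent. We also find the best confidence with which the loss can be at most $T^{-2}$.
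3. **A distribution without polynomial acceleration.** On one explicit planar distribution, every stepsize leaves loss $\widetilde\Omega(1/T)$ with probability $\widetilde\Omega(1)$.
4. **Necessity of the burn-in.** All the lower bounds transfer to the training loss when $n\gtrsim T\ln T$.

## 2 Problem Setup & Assumptions

We consider binary classification and absorb each label into its input. For a distribution $\mu$ on $\mathbb R^d$, let
$$L(w)=\mathbb E_{x\sim\mu}\,\ell(\langle w,x\rangle),\qquad \ell(z)=\ln(1+e^{-z}),\qquad g(z)=-\ell'(z)=\frac1{1+e^z}.$$
SGD with stepsize $\eta>0$ and batch size $b\ge1$ starts at $w_0=0$ and iterates
$$w_{t+1}=w_t+\frac\eta b\sum_{r=1}^b g(\langle w_t,x_{t,r}\rangle)\,x_{t,r},\tag{SGD}$$
where the $x_{t,r}$ are independent samples from $\mu$. When $\mu$ is an empirical measure, this is the two-class case of the algorithm of Emmanouilidis et al. (2026b): take the difference of their two weight vectors and double their stepsize.

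**Blanket Assumptions.** The first assumption is in force throughout.

**Assumption 2.1 (Separable data).** The distribution $\mu$ is supported in a compact subset $\mathcal X$ of the unit ball. There are a unit vector $w_*$ and $\gamma>0$ such that $\langle w_*,x\rangle\ge\gamma$ on $\mathcal X$.

**Assumption 2.2 (Convex support).** The set $\mathcal X$ is convex, has nonempty interior, and contains two points with negative inner product. The distribution $\mu$ has a bounded density, which is bounded away from zero on every compact subset of the interior of $\mathcal X$.

The inner-product condition excludes a trivial case. Without it, no update lowers any margin, and $\mathbb EL(w_T)\le\mathbb EL(w_1)\to0$ as $\eta\to\infty$. The condition forces $d\ge2$.

**Definition 2.3 (Regular distributions).** A distribution satisfying both assumptions is *regular with exponent $\alpha$* if its density is bounded away from zero on all of $\mathcal X$ and one of the following holds.

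- **Polytope, $\alpha=d$.** The set $\mathcal X$ is a polytope, and no two of its vertices lie on a common line through the origin.
- **Round body, $\alpha=(d+1)/2$.** For some $0<r_1\le r_2$, every boundary point of $\mathcal X$ lies on the boundary of a ball of radius $r_1$ contained in $\mathcal X$, and on the boundary of a ball of radius $r_2$ containing $\mathcal X$.

Examples are the uniform distributions on the ball of radius $2/5$ centered at $e_1/2$, and on the cube $[\frac14,\frac54]\times[-\frac12,\frac12]^{d-1}$ rescaled into the unit ball.

Constants $c,C,T_0>0$ may depend on $\mu$, $\gamma$ and $b$, but never on $T$, $\eta$ or $n$. The constant $C_\gamma$ depends only on $\gamma$. A tilde hides constant powers of $\ln T$.

## 3 Prior State of the Art

We first state the finite-sample guarantee, with $\gamma$ and $b$ fixed and the dependence on $n$ and $\delta$ made explicit.

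**Theorem 3.1 (Emmanouilidis et al., 2026b).** Let $\mu$ be uniform on $n$ points satisfying Assumption 2.1, and let $\delta\in(0,1)$. If $T\gtrsim n\delta^{-2}\ln(2n/\delta)$, then a stepsize $\eta\asymp\delta^2T/n$ gives
$$L(w_T)\lesssim\frac{n}{\delta^3T^2}$$
with probability at least $1-\delta$. The implied constants depend only on $\gamma$ and $b$.

For GD on a fixed finite dataset, rates faster than every polynomial are now known (Crawshaw and Liu, 2026; Gong and Li, 2026; Wen et al., 2026; Musat and Boumal, 2026). These results also depend on $n$. For fresh samples, Wu et al. (2024, Theorem 4) bound the time-averaged population loss by $\widetilde{\mathcal O}((1+\eta^2)/(\eta T))$, which is at best $\widetilde{\mathcal O}(1/T)$.

These results leave every rate between $1/T$ and superpolynomial decay possible once $n$ is removed. To our knowledge, neither a polynomial acceleration nor a fixed-distribution lower bound over all stepsizes was known in that setting.

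## 4 Convergence Guarantees and Their Limits

We begin with the lower bounds. The distribution is fixed first, and the stepsize may be tuned with full knowledge of $\mu$ and $T$.

**Theorem 4.1 (Lower bounds).** Let Assumptions 2.1 and 2.2 hold, and let $T\ge T_0$.

1. For every $\eta>0$,
$$\mathbb P\Big(L(w_T)\ge\frac{c}{1+\eta T}\Big)\ge\frac c{1+\eta}.$$
2. If $\mu$ is regular with exponent $\alpha$ and $\eta\ge CT^{1/\alpha}\ln T$, then
$$\mathbb P\big(L(w_T)\ge c\,\eta\,T^{-1-1/\alpha}\big)\ge c\,T^{-1/\alpha}.$$

The first bound comes from runs whose loss reaches order $1/(\eta T)$, where the remaining gradients are too weak to move the iterate. The second comes from runs that misclassify a region of mass about $1/T$ and never sample it.

For the upper bounds, define the worst margin and the smallest mass of a cap of depth $s$:
$$h(w)=\min_{x\in\mathcal X}\langle w,x\rangle,\qquad p_\mu(s)=\inf_{\|u\|=1}\mu\{x:\langle u,x\rangle\le h(u)+s\}.$$
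If $\mathcal X$ is a dataset of $n$ equally likely points, then $p_\mu\ge1/n$. In general, $1/p_\mu$ at depth about $1/\eta$ takes the place of $n$.

**Theorem 4.2 (Upper bounds).** Let Assumption 2.1 hold. Suppose that $T\ge3$, $\eta\ge\ln T$, and
$$T\,p_\mu\Big(\frac{\gamma^2}{9\eta}\Big)\ge C_\gamma\,(\ln(\eta T))^{2+2/\gamma^2}.\tag{1}$$

1. The last iterate satisfies $\mathbb EL(w_T)\le 17/(\gamma^2\eta T)$.
2. Suppose also that $\mathcal X$ is a convex body on which the density of $\mu$ lies between two positive constants. Then, with $k=2+b/\gamma^2$,
$$\mathbb EL(w_T)\le\frac{C\ln^k(\eta T)}{\eta^2T},\qquad \mathbb P\big(L(w_T)>T^{-2}\big)\le\frac{C\ln^k(\eta T)}{\eta}.$$

Part 2 gains a second factor $1/\eta$ because most runs jump far inside the set of separators. Only a fraction $\widetilde{\mathcal O}(1/\eta)$ of them land close enough to its boundary to contribute to the expected loss.

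**Corollary 4.3 (Exact rates).** For every regular distribution with exponent $\alpha$ and every fixed batch size,
$$\inf_{\eta>0}\mathbb EL(w_T)=\widetilde\Theta\big(T^{-1-2/\alpha}\big),\qquad \inf_{\eta>0}\mathbb P\big(L(w_T)>T^{-2}\big)=\widetilde\Theta\big(T^{-1/\alpha}\big).$$
A stepsize $\eta=\widetilde\Theta(T^{1/\alpha})$ attains both rates.

Up to logarithms, the optimal expected loss is as follows.

| Support | $d=2$ | $d=3$ | $d=4$ | general $d$ |
|---|---|---|---|---|
| Round body | $T^{-7/3}$ | $T^{-2}$ | $T^{-9/5}$ | $T^{-1-4/(d+1)}$ |
| Polytope | $T^{-2}$ | $T^{-5/3}$ | $T^{-3/2}$ | $T^{-1-2/d}$ |

The optimal stepsize lies just below a sharp transition. By Theorem 4.1(2), increasing it by a polylogarithmic factor multiplies the expected loss by $\widetilde\Omega(T^{1/\alpha})$. The scaling $\eta\asymp T$ has expected loss $\Omega(T^{-2/\alpha})$, which is slower than $1/T$ when $\alpha>2$.

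These limits belong to the algorithm and are not statistical. With probability $1-Ce^{-cT}$, a sample of size $T$ is a $\gamma/2$-net of $\mathcal X$. Its unit maximum-margin separator, multiplied by $T$, therefore has exponentially small expected loss.

## 5 Large Stepsizes in the Plane and on Finite Datasets

The acceleration in Corollary 4.3 fades as the dimension grows. It can disappear already in the plane if the density decays quickly at the boundary.

**Theorem 5.1 (No polynomial acceleration).** Let $\mathcal X$ be the disc with center $(1/2,0)$ and radius $2/5$, so that $\gamma=1/10$. Let $\mu$ have density proportional to $\exp(-1/\operatorname{dist}(x,\partial\mathcal X))$ on $\mathcal X$. For all $T\ge T_0$ and all $\eta>0$,
$$\mathbb P\Big(L(w_T)\ge\frac c{T\ln^3T}\Big)\ge\frac c{\ln^3T}.$$

We now return to the setting of Theorem 3.1.

**Corollary 5.2 (Finite datasets).** Draw $n\ge CT\ln T$ independent points from $\mu$, and run SGD on this dataset, sampling with replacement. Then Theorems 4.1 and 5.1 hold with the training loss in place of $L$. The probability is over the dataset and the minibatches.

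This shows that the burn-in of Theorem 3.1 cannot be made polynomially smaller, even for a weaker acceleration. Fix $\varepsilon,k>0$. Suppose that some stepsize $\eta(n,T,\delta)$ gave loss $\mathcal O(\delta^{-k}T^{-1-\varepsilon})$ with probability $1-\delta$ on all planar datasets of margin $1/10$, whenever $T\gtrsim\delta^{-k}n^{1-\varepsilon}$. Taking $n\asymp T\ln T$ and $\delta$ a small multiple of $\ln^{-3}T$ would contradict Corollary 5.2.

## 6 Conclusion

Large constant stepsizes accelerate SGD on fresh data, by an amount that depends on the mass near the boundary of the support. We found the exact exponent for polytopes and round bodies, and showed that the margin alone guarantees no polynomial gain. Our bounds match only up to powers of $\ln T$, and they treat the batch size as fixed. Growing batches, varying stepsizes and nonlinear networks remain to be understood.

## Appendix A. Proof Roadmap

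| Result | Ingredients |
|---|---|
| Theorems 4.1 and 5.1 | Small steps remain small (Lemma C.1). Some iterates freeze (Lemma C.2). The first step can land on such an iterate (Lemma C.3). |
| Corollary 5.2 | The lower-bound proofs need halfspace masses only up to constant factors and an error $\mathcal O(1/T)$. |
| Theorem 4.2(1) | The unstable phase has few epochs (Lemmas D.1–D.3). Afterwards the loss drifts down (Lemma C.1). |
| Theorem 4.2(2) | The iterates rarely land near the boundary of the set of separators (Lemma D.4). |

## Appendix B. Additional Related Work

**Stochastic stability.** The stable-set analysis of SGD is due to Emmanouilidis et al. (2026a,b). We use the stopped and killed loss processes of the second paper. We apply the stopping argument to a high power of the loss, which makes exits rare enough for a bound in expectation.

**Transition times.** Gong and Li (2026) and Wen et al. (2026) proved polylogarithmic transition times for GD on finite datasets. Lemma D.2 uses the same mechanism as Gong and Li: nested time intervals produce directions with small pairwise inner products, and the margin limits their number. We need a version for random samples from an infinite support, and prove it in full.

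**The perceptron limit.** Tyurin (2025) identified large-stepsize GD with a perceptron. Musat and Boumal (2026) made the approximation quantitative using a gap determined by the finite dataset. A continuous distribution has no such gap, and Lemma D.4 replaces it with an anti-concentration estimate.

**Risk bounds and other stepsize rules.** Schliserman and Koren (2023) prove worst-case risk lower bounds for gradient methods with small stepsizes, where the hard distribution may depend on the budget. Our distribution is fixed and the stepsize is unrestricted. Kale et al. (2026) obtain exponential rates on finite datasets with increasing or adaptive stepsizes, which our lower bounds do not cover.

**Random polytopes.** Caps of mass $1/T$ govern how well $T$ random points approximate a convex body (Bárány and Larman, 1988). Their depths $T^{-1/d}$ and $T^{-2/(d+1)}$ are the classical extreme rates for approximation in mean width (Schneider, 1987). In these terms, the optimal loss of SGD is the squared depth divided by $T$.

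## Appendix C. Proofs of the Lower Bounds

### C.1 Notation

To treat fresh samples and finite datasets together, we analyze a slightly more general process in this appendix. The first batch comes from $\mu$. All later batches come from a fixed distribution $\nu$ on $\mathcal X$ such that
$$\tfrac12\mu(H)-\frac{\varepsilon_0}T\le\nu(H)\le2\mu(H)+\frac{\varepsilon_0}T\quad\text{for every closed halfspace }H.\tag{2}$$
Here $\varepsilon_0\le1/(24b)$ is a sufficiently small constant. The loss $L$ is taken under $\nu$. Theorems 4.1 and 5.1 are the case $\nu=\mu$.

Write $\mathbb E_t$ for expectation given the batches that determine $w_t$. Let $\bar x$ be the mean of the first batch, so that $w_1=\eta\bar x/2$. Define
$$\Delta_t=w_{t+1}-w_t,\qquad a_t=\frac\eta b\sum_{r=1}^bg(\langle w_t,x_{t,r}\rangle),$$
$$G(w)=\mathbb E_\nu\, g(\langle w,x\rangle),\qquad\Psi(w)=\mathbb E_\nu\min\{1,\eta g(\langle w,x\rangle)\}.$$
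Assumption 2.1 gives
$$\gamma a_t\le\langle\Delta_t,w_*\rangle\le\|\Delta_t\|\le a_t\le\eta g(h(w_t)),\qquad\|\nabla L\|\ge\gamma G.\tag{3}$$

We use the inequalities $\ell''(z)\le g(z)\le\ell(z)\le e^{-z}$, and $\ell(z)\le2g(z)$ for $z\ge0$. In particular, $\Psi\le\eta L$. The functions $\ln g$ and $\ln\ell$ are $1$-Lipschitz, and hence so is $\ln L$. Restricting the expectation to a cap gives
$$L(w)\ge G(w)\ge p_\nu(s)\,e^{-s\|w\|}\,g(h(w))\qquad(s>0).\tag{4}$$
Finally, $h$ is positively homogeneous and $1$-Lipschitz, and $h(w+rw_*)\ge h(w)+\gamma r$ for $r\ge0$.

### C.2 Preparatory Lemmas

The first lemma controls the drift when every possible step is short.

**Lemma C.1 (Drift).** Let $\eta,q\ge1$, and let batch $t$ come from $\nu$. If $\eta g(h(w_t))\le\gamma^2/(24q)$, then
$$\mathbb E_t\Big[\big(e^{\gamma^2a_t/8}L(w_{t+1})\big)^q\Big]\le L(w_t)^q\Big(1-\frac{q\eta\gamma^2}8L(w_t)\Big).$$

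*Proof.* Write $a=a_t$, $L=L(w_t)$ and $G=G(w_t)$. The hypothesis gives $a\le\gamma^2/(24q)$ and $h(w_t)\ge0$, so $L\le2G$. Put $X=-\langle\nabla L(w_t),\Delta_t\rangle/L$. Then
$$|X|\le a,\qquad\mathbb E_ta=\eta G,\qquad\mathbb E_tX=\frac{\eta\|\nabla L(w_t)\|^2}L\ge\frac{\eta\gamma^2G}2.$$
Along the step, the Hessian has norm at most $e^aL\le2L$. Taylor's theorem gives
$$L(w_{t+1})\le L(1-X+a^2)\le Le^{-X+a^2}.$$
The quantity $y=q(\gamma^2a/8-X+a^2)$ satisfies $|y|\le1.2\,qa\le1$. Therefore
$$e^y\le1+y+y^2\le1+q(\gamma^2a/8-X)+3q^2a^2\le1+q(\gamma^2a/4-X).$$
Its expectation is at most $1-q\eta\gamma^2G/4\le1-q\eta\gamma^2L/8$. ∎

The next lemma identifies iterates that SGD is unlikely to improve in the time available.

**Lemma C.2 (Freezing).** Let $\tau\ge1$ be a stopping time. On the event that $\tau\le T$ and $\Psi(w_\tau)\le1/(6bT)$, the conditional probability that $L(w_T)\ge L(w_\tau)/e$ is at least $1/2$.

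*Proof.* The sum
$$Z=\sum_{t=\tau}^{T-1}\sum_{r=1}^b\min\{1,\eta g(\langle w_\tau,x_{t,r}\rangle)\}$$
has conditional mean at most $1/6$. Thus $Z<1/3$ with conditional probability at least $1/2$, and in that case no term is truncated. While the iterates remain within distance $1$ of $w_\tau$, each gradient weight is at most $e$ times its value at $w_\tau$. By induction, $\|w_t-w_\tau\|\le eZ<1$ for all $\tau\le t\le T$. The claim follows because $\ln L$ is $1$-Lipschitz. ∎

The last lemma describes where the first step can land.

**Lemma C.3 (Geometry of the first step).** Under Assumption 2.2, there are $c_1>0$ and a compact cylinder $U\subset\operatorname{int}\mathcal X$, made of segments parallel to $w_*$, with the following properties.

1. On each segment, $h\le-c_1$ at one end and $h\ge c_1$ at the other.
2. Let $y<y'$. If $f$ is $M$-Lipschitz on $U$ and takes, on every segment, a value at most $y$ and a value at least $y'$, then
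$$\mathbb P\big(\bar x\in U,\ y\le f(\bar x)\le y'\big)\ge c(y'-y)/M.$$
3. If $\mu$ is regular with exponent $\alpha$, then for $0<s\le1$ and $u\in U$,
$$p_\mu(s)\ge cs^\alpha,\qquad\mu\{x:\langle u,x\rangle\le h(u)+s\}\le Cs^\alpha.$$

*Proof.* The function $h$ is negative at either point of a pair with negative inner product. It is positive at the point of $\mathcal X$ of least norm. By continuity and convexity, it vanishes at some interior point $u_0$. For small $\rho>0$, the cylinder
$$U=\{u_0+z+rw_*:\ z\perp w_*,\ \|z\|\le\gamma\rho/2,\ |r|\le\rho\}$$
satisfies part 1 with $c_1=\gamma\rho/2$.

The density of $\mu$ is bounded below on a neighborhood of $U$. By the convolution formula, the density of $\bar x$ is bounded below on $U$. On each segment, the preimage of $[y,y']$ under $f$ has length at least $(y'-y)/M$. Fubini's theorem gives part 2.

For a round body, each cap lies between the caps of the same depth of the two tangent balls. Both have volume of order $s^{(d+1)/2}$. Since $\gamma\le\|u\|\le1$ on $U$, part 3 follows.

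For a polytope, let $x_u$ minimize $\langle u,\cdot\rangle$ on $\mathcal X$, where $\|u\|=1$. The cap of depth $s$ contains $x_u+\frac s2(\mathcal X-x_u)$, so $p_\mu(s)\ge cs^d$.

For the upper bound we adjust $U$. Every segment contains a zero of $h$. A zero with two minimizing vertices is orthogonal to both, so all such zeros lie in finitely many subspaces of dimension $d-2$. These subspaces cannot meet every segment. We may therefore choose $u_0$ with a unique minimizing vertex $v$. After shrinking $\rho$, we have $\langle u,v'-v\rangle\ge c\|v'-v\|$ for all vertices $v'$ and all $u\in U$. By convexity, $\langle u,x-v\rangle\ge c\|x-v\|$ on $\mathcal X$. The cap therefore lies in a ball of radius $s/c$. ∎

### C.3 Proof of Theorem 4.1

> **Proof Roadmap.** For part 1, we show that the loss can reach order $1/(\eta T)$ without jumping far below it. For part 2, we let the first step misclassify a cap of mass about $1/T$. In both cases the iterate then freezes.

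**Part 1.** Let $\ell_*=1/(6b\eta T)$, and let $\tau$ be the first $t\ge1$ with $L(w_t)\le\ell_*$. Since $\Psi\le\eta L$, Lemma C.2 gives
$$\mathbb P\big(L(w_T)\ge z/e\big)\ge\tfrac12\,\mathbb P\big(L(w_{\tau\wedge T})\ge z\big)\qquad(z>0).\tag{5}$$

Let $\eta_0$ be a large constant. If $\eta\le\eta_0$, one step lowers $\ln L$ by at most $\eta_0$. Hence $L(w_{\tau\wedge T})\ge e^{-\eta_0}\min\{\ell_*,\ln2\}$, and (5) proves the claim.

Now let $\eta>\eta_0$. By (5), it suffices to show that $L(w_{\tau\wedge T})\ge\ell_*/e$ with probability at least $c/\eta$. Set
$$s=\min\{c_1,\gamma^2\}/8,\qquad y=\max\{\ell_*,e^{-c_1\eta/4}\}.$$
Since $\mu$ has full support on the compact set $\mathcal X$, we have $p_\mu(s)>0$. For large $T$, (2) gives $p_\nu(s)\ge p_\mu(s)/4$.

Consider $L(\eta u/2)$ along a segment of $U$. At the end where $h(u)\ge c_1$, it is at most $e^{-c_1\eta/2}\le y/e$. At the other end, it is at least $p_\nu(s)\ln2\ge y$. Both comparisons hold when $\eta_0$ is large. Lemma C.3(2), applied to the $\eta/2$-Lipschitz function $\ln L(\eta u/2)$, yields
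$$\mathbb P\big(y/e\le L(w_1)\le y\big)\ge c/\eta.$$
Condition on such a $w_1$. If $y=\ell_*$, then $\tau=1$ and we are done.

Otherwise $y=e^{-c_1\eta/4}$. For $t\ge1$, put
$$A_t=\sum_{1\le j<t}a_j,\qquad Y_t=e^{\gamma^2A_t/8}L(w_t).$$
Whenever $Y_t\le2y$, inequality (4) and $\|w_t\|\le\eta+A_t$ give
$$\eta g(h(w_t))\le\frac{\eta L(w_t)e^{s(\eta+A_t)}}{p_\nu(s)}\le\frac{2\eta e^{-c_1\eta/8}}{p_\nu(s)}\le\frac{\gamma^2}{24},$$
again for large $\eta_0$. By Lemma C.1 with $q=1$, the process $Y_t$, stopped when it exceeds $2y$, is a nonnegative supermartingale. It starts at or below $y$, so with probability at least $1/2$ it never exceeds $2y$.

On that event, every step after the first has length at most $1$. Since $L(w_1)\ge\ell_*/e$, we obtain $L(w_{\tau\wedge T})\ge\ell_*/e$.

**Part 2.** Let $s=c_2T^{-1/\alpha}$ for a small constant $c_2$. By Lemma C.3(2), with probability at least $cs$ we have $\bar x\in U$ and $-3s\le h(\bar x)\le-2s$. Condition on such an $\bar x$.

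By Lemma C.3(3), we can choose $c_2$ so that
$$\mu\{\langle\bar x,x\rangle\le s\}\le C(4s)^\alpha\le\frac1{48bT}.$$
By (2), this halfspace has $\nu$-mass at most $1/(12bT)$. Outside it,
$$\eta g(\langle w_1,x\rangle)\le\eta e^{-\eta s/2}\le\frac1{12bT}$$
for every $\eta\ge CT^{1/\alpha}\ln T$. Thus $\Psi(w_1)\le1/(6bT)$.

On the other hand, for small $\varepsilon_0$,
$$\nu\{\langle\bar x,x\rangle\le-s\}\ge\tfrac12p_\mu(s)-\varepsilon_0/T\ge c/T.$$
Every point of this halfspace has loss at least $\eta s/2$. Hence $L(w_1)\ge c\eta T^{-1-1/\alpha}$, and Lemma C.2 with $\tau=1$ completes the proof. ∎

### C.4 Proof of Theorem 5.1

The disc subtends an angle $2\arcsin(4/5)>\pi/2$ at the origin, so Assumption 2.2 holds. For $\eta\le C\ln^3T$, the claim follows from Theorem 4.1(1). Assume that $\eta>C\ln^3T$.

Let $F(s)$ be the $\mu$-mass of a cap of depth $s$. By symmetry, it does not depend on the direction. For small $s$, the cap lies within distance $s$ of the boundary. It also contains a disc of radius $s/4$ at distance at least $s/2$ from the boundary. Therefore
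$$e^{-C/s}\le F(s)\le Ce^{-1/s}.$$
The density is log-concave. Marginals of log-concave densities have log-concave distribution functions (Prékopa, 1973), so $\ln F$ is concave.

Define $s_T$ by $F(s_T)=1/(48bT)$. Then $s_T\asymp1/\ln T$ and $F(s_T/2)\ge T^{-C}$. Put $\epsilon=s_T/\ln T\asymp\ln^{-2}T$. Concavity on $[s_T/2,s_T]$ gives
$$F(s_T-2\epsilon)\ge F(s_T)^{1-4/\ln T}F(s_T/2)^{4/\ln T}\ge c/T.$$

Let $v=\bar x/\|\bar x\|$. Apply Lemma C.3(2) to the Lipschitz function $h(u/\|u\|)$. With probability at least $c\epsilon$,
$$-s_T+\epsilon\le h(v)\le-s_T+2\epsilon.$$
On this event, $\mu\{\langle v,x\rangle\le\epsilon\}\le F(s_T)$ and $\mu\{\langle v,x\rangle\le0\}\ge F(s_T-2\epsilon)$. For small $\varepsilon_0$, (2) then gives
$$\nu\{\langle v,x\rangle\le\epsilon\}\le\frac1{12bT},\qquad\nu\{\langle v,x\rangle\le0\}\ge\frac cT.$$
Outside the first halfspace, $\eta g(\langle w_1,x\rangle)\le\eta e^{-\eta\gamma\epsilon/2}\le1/(12bT)$. Hence $\Psi(w_1)\le1/(6bT)$, while $L(w_1)\ge c/T$. By Lemma C.2, $L(w_T)\ge c/T$ with probability at least $c/\ln^2T$. ∎

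### C.5 Proof of Corollary 5.2

With probability at least $1-b^2T/n\ge1/2$, the first batch has distinct indices and none of them is drawn again. This event is independent of the data. Condition on it and on those indices.

The first batch then consists of independent samples from $\mu$. Later batches are independent samples from the empirical measure $\nu$ of the other $m=n-b$ points. The measure $\nu$ is independent of the first batch.

The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) show that, with probability at least $1/2$, all halfspaces satisfy
$$|\nu(H)-\mu(H)|\le\sqrt{\max\{\mu(H),\nu(H)\}\,\frac{Cd\ln m}m}.$$
By the arithmetic–geometric mean inequality, this implies (2) when $n\ge CT\ln T$. The preceding proofs apply conditionally on $\nu$. Finally, the training loss is at least $m/n\ge1/2$ times the loss under $\nu$. ∎

## Appendix D. Proofs of the Upper Bounds

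### D.1 Notation

We keep the notation of Section C.1, with $\nu=\mu$. Assume $T\ge3$ and $\eta\ge\ln T$, and set
$$\lambda=\ln(\eta T),\quad q=5\lambda,\quad R=\frac{9\eta}{\gamma^2},\quad p=p_\mu(1/R),\quad\theta=\frac{\gamma^2}{66q},\quad\widetilde L=\frac{\theta p}\eta.$$
Note that $1\le\lambda\le2\eta$. Write $S_t=\sum_{j<t}a_j$. By (4),
$$\|w\|\le R\ \text{ and }\ L(w)\le\widetilde L\quad\Longrightarrow\quad\eta g(h(w))\le e\theta\le\frac{\gamma^2}{24q}.\tag{6}$$

### D.2 Preparatory Lemmas

The first two lemmas hold for every sequence of samples.

**Lemma D.1 (Path length).** If $h(v)\ge-1$ and $0\le i\le j\le T$, then
$$\|w_j-v\|^2\le\|w_i-v\|^2+2(\lambda+1)(S_j-S_i)+2+\sum_{t=i}^{j-1}a_t^2.$$
Moreover, $\|w_t\|\le S_T\le R$ for all $t\le T$.

*Proof.* For every real $z$, we have $(z-\lambda)g(z)\le e^{-\lambda}$. Hence $\langle w_t,\Delta_t\rangle\le\lambda a_t+1/T$. Also $\langle v,\Delta_t\rangle\ge-a_t$. Expanding $\|w_t+\Delta_t-v\|^2$ and summing proves the first claim.

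Take $v=0$, and use (3) and $a_t\le\eta$. This gives $\gamma^2S_T^2\le\|w_T\|^2\le7\eta S_T+2$, so $S_T\le R$. ∎

**Lemma D.2 (Counting).** Let $t_0<\dots<t_N\le T$ satisfy $h(w_{t_k})\ge-1$ for all $k$, and $S_{t_{k+1}}-S_{t_k}\ge q$ for $k<N$. Then
$$N+1\le N_*:=(16\gamma^{-6}\ln R)^{2/\gamma^2}.$$

*Proof.* Write $v_k=w_{t_k}$, $s_k=S_{t_k}$ and $\beta=\gamma^2/2$. For $m\ge q$, we have $2(\lambda+1)m+2\le m^2$. Lemma D.1 therefore gives
$$\|v_j-v_k\|^2\le\|v_i-v_k\|^2+2(s_j-s_i)^2\qquad(k\le i<j).\tag{7}$$
A *window* is a set of consecutive indices $\{i,\dots,j\}$. Its *span* is $s_j-s_i$, and its *gaps* are the differences $s_{l+1}-s_l$ for $i\le l<j$.

*Step 1: every window has a large gap.* Consider a window of span $M>0$. Sum (7) over its consecutive pairs, with $k$ equal to its first index. Together with (3), this gives
$$\gamma^2M^2\le\|v_j-v_i\|^2\le2M\max_l(s_{l+1}-s_l).$$
So some gap is at least $\beta M$.

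*Step 2: chains are short.* Call $k_0<\dots<k_D$ a *chain of length $D$* if, with $M_r=s_{k_r}-s_{k_{r-1}}$,
$$s_{k_D}-s_{k_r}\le\beta M_r\qquad(1\le r\le D).$$
The vectors $u_r=(v_{k_r}-v_{k_{r-1}})/M_r$ satisfy $\|u_r\|\le1$ and $\langle u_r,w_*\rangle\ge\gamma$.

For $r<r'$, expand (7) with $(k,i,j)=(k_{r-1},k_{r'-1},k_{r'})$. This gives $\langle u_{r'},v_{k_{r'-1}}-v_{k_{r-1}}\rangle\le M_{r'}$. Therefore
$$M_r\langle u_{r'},u_r\rangle\le M_{r'}+\|v_{k_{r'-1}}-v_{k_r}\|\le s_{k_{r'}}-s_{k_r}\le\beta M_r.$$
It follows that $\gamma^2D^2\le\|\sum_ru_r\|^2\le D+\beta D^2$, and so $D\le1/\beta$.

*Step 3: recursion.* Let $P_D$ be the largest size of a window that contains no chain of length $D+1$. Any two indices form a chain of length $1$, so $P_0=1$.

For $D\ge1$, take such a window with span $M>0$, and a gap $s_{l+1}-s_l\ge\beta M$. Split the indices to the right of $l$ into at most $\lceil\beta^{-2}\rceil$ windows, each of span at most $\beta^2M$. None contains a chain of length $D$, since prepending $l$ would give a chain of length $D+1$. Each therefore has at most $P_{D-1}$ indices.

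The remaining window, ending at $l$, has span at most $(1-\beta)M$. Repeat the argument on it. Every positive span lies in $[1,R]$, so one index remains after at most $1+\beta^{-1}\ln R$ rounds. Using $\beta\le1/2$ and $\ln R\ge1$,
$$P_D\le1+(1+\beta^{-1}\ln R)\lceil\beta^{-2}\rceil P_{D-1}\le2\beta^{-3}(\ln R)P_{D-1}.$$
Taking $D=\lfloor1/\beta\rfloor$ proves the lemma. ∎

We next convert this count into an entrance time.

**Lemma D.3 (Entrance).** Let $\tau=\inf\{t:L(w_t)\le\widetilde L/e\}$. Under (1), $\mathbb P(\tau>T/2)\le Te^{-q}$.

*Proof.* We first show that, for $t<\min\{\tau,T\}$,
$$\mathbb E_t\min\{a_t,1\}\ge\Psi(w_t)\ge\theta p/6.\tag{8}$$
The first inequality follows from concavity of $\min\{\cdot,1\}$. For the second, note that $\|w_t\|\le R$, so the cap $\{\langle w_t,x\rangle\le h(w_t)+1\}$ has mass at least $p$. If $\eta g(h(w_t))\ge1/2$, this cap gives $\Psi(w_t)\ge p/(2e)$. Otherwise $h(w_t)\ge0$, and
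$$\Psi(w_t)=\eta G(w_t)\ge\eta L(w_t)/2\ge\theta p/(2e).$$
This proves (8). The same cap shows that
$$h(w_t)<-1\quad\Longrightarrow\quad\mathbb E_t[a_t/\eta]\ge p/2.\tag{9}$$

If $Y_t\in[0,1]$ is determined by the batches up to and including batch $t$, then $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. Markov's inequality shows that, on any fixed time interval,
$$\sum Y_t\ge\tfrac12\sum\mathbb E_tY_t-q\tag{10}$$
except with probability at most $e^{-q}$.

Let $N=\lceil N_*\rceil$. Consider the first $2N+1$ consecutive epochs of length $\Lambda=\lceil24q/(\theta p)\rceil$. For large enough $C_\gamma$, condition (1) ensures $(2N+1)\Lambda\le T/2$. With probability at least $1-Te^{-q}$, inequality (10) holds in every epoch for both $Y_t=\min\{a_t,1\}$ and $Y_t=a_t/\eta$.

Suppose that this happens and that $\tau>T/2$. By (8), each epoch has $\sum a_t\ge\Lambda\theta p/12-q\ge q$. Each epoch also contains a time with $h(w_t)\ge-1$. Otherwise (9) would give
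$$S_T/\eta\ge\Lambda p/4-q>9/\gamma^2,$$
contrary to Lemma D.1. Choose one such time from every other epoch. These $N+1>N_*$ times contradict Lemma D.2. ∎

The last lemma supplies the second factor $1/\eta$.

**Lemma D.4 (Anti-concentration).** Suppose that $\mathcal X$ is a convex body on which the density of $\mu$ lies between two positive constants. Then, for $1\le t\le T$,
$$\mathbb P(|h(w_t)|\le q)\le C\lambda^{2+b/\gamma^2}/\eta.$$

*Proof.* Put $\epsilon=(q+1)/\eta$. We may assume $\epsilon\le1$, since otherwise the bound is trivial.

*Step 1: coupling with the perceptron.* Using the same samples as SGD, define
$$u_1=\bar x/2,\qquad u_{s+1}=u_s+\frac1b\sum_{r=1}^b\mathbf 1\{\langle u_s,x_{s,r}\rangle<0\}\,x_{s,r}.$$
Call a sample a *mistake* if its indicator equals $1$. If $m$ is the sum of all sample coefficients in $u_s$, then $\gamma^2m^2\le\|u_s\|^2\le m$, as in Novikoff (1962). Hence $\|u_s\|\le1/\gamma$, and the sequence changes value at most $J=\lfloor b/\gamma^2\rfloor$ times.

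Let $V_0=u_1,V_1,\dots$ be its successive values. Define
$$\Phi(u)=\min\{1,\epsilon/|h(u)|\},$$
and set $\Phi(V_j)=0$ if $V_j$ does not exist.

Call a sample *ambiguous* if $|\langle u_s,x_{s,r}\rangle|\le\epsilon$, where $s\ge1$. Suppose that no sample before time $t$ is ambiguous. Then $\|w_s-\eta u_s\|\le s\eta e^{-q}\le1$ for $1\le s\le t$, by induction. Indeed, the bound at time $s$ makes each $\langle w_s,x_{s,r}\rangle$ exceed $q$ in absolute value, with the sign of $\langle u_s,x_{s,r}\rangle$. Each logistic weight then differs from its indicator by at most $e^{-q}$.

Consequently, $|h(w_t)|\le q$ implies that some sample is ambiguous or that some $V_j$ has $\Phi(V_j)=1$.

*Step 2: ambiguous samples.* We claim that, given $V_j=u$, the probability of an ambiguous sample while the perceptron is at $u$ is at most $C\Phi(u)$. This is immediate if $h(u)>\epsilon$ or $|h(u)|\le2\epsilon$.

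Suppose that $h(u)=-H<-2\epsilon$, and let $\omega(z)$ be the volume of $\{x\in\mathcal X:\langle u,x\rangle\le-H+z\}$. Contracting toward a minimizer of $\langle u,\cdot\rangle$ shows that $\omega(z)/z^d$ is nonincreasing. The ambiguous region thus has volume
$$\omega(H+\epsilon)-\omega(H-\epsilon)\le\big[(1+\epsilon/H)^d-(1-\epsilon/H)^d\big]\omega(H)\le C\frac\epsilon H\,\omega(H).$$
The mistake region $Q_u=\{x\in\mathcal X:\langle u,x\rangle<0\}$ has mass at least $c\,\omega(H)$. So the expected number of batches drawn at $u$, including the last, is at most $C/\omega(H)$. By Wald's identity, the expected number of ambiguous samples among them is at most $C\epsilon/H$. This proves the claim, and hence
$$\mathbb P(|h(w_t)|\le q)\le C\sum_{j=0}^J\mathbb E\,\Phi(V_j).\tag{11}$$

*Step 3: a volume estimate.* Let $Q$ be a bounded convex set containing a ball of radius $\rho$. For every $z\in\mathbb R^d$ and $y>0$,
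$$\operatorname{vol}\{x\in Q:|h(z+x)|\le y\}\le\frac{dy}{\gamma\rho}\operatorname{vol}Q.\tag{12}$$
To see this, let $A$ be the $(d-1)$-dimensional volume of the projection of $Q$ onto $w_*^\perp$. Every line parallel to $w_*$ meets the set on the left in length at most $2y/\gamma$, so its volume is at most $2yA/\gamma$. The chord length of $Q$ is a concave function on the projection, with supremum at least $2\rho$. Comparison with a cone gives $\operatorname{vol}Q\ge2\rho A/d$. This proves (12).

*Step 4: one jump.* Let $V_j=u$ with $h(u)=-H<0$, and let $x_u$ be a minimizer. The closure of $Q_u$ contains
$$x_u+\frac H{2\|u\|}(\mathcal X-x_u),$$
so $Q_u$ contains a ball of radius $cH$.

Condition on which samples are mistakes in the batch that causes the jump, and on all of those samples except one. Then $V_{j+1}=(z+x)/b$, where $z$ is fixed and $x\sim\mu(\cdot\mid Q_u)$. By (12),
$$\mathbb P\big(|h(V_{j+1})|\le y\mid V_j=u\big)\le Cy/H.$$
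Since $\Phi(u)\ge\gamma\epsilon\ge\gamma/\eta$, integrating the tail gives
$$\mathbb E[\Phi(V_{j+1})\mid V_j=u]\le\int_0^1\min\Big\{1,\frac{C\Phi(u)}r\Big\}\,dr\le C\lambda\,\Phi(u).$$
If $h(u)\ge0$, there is no further jump and this bound is trivial.

The same argument with $Q=\mathcal X$ gives $\mathbb P(|h(V_0)|\le y)\le Cy$, and so $\mathbb E\,\Phi(V_0)\le C\lambda\epsilon$. Therefore $\mathbb E\,\Phi(V_j)\le(C\lambda)^{j+1}\epsilon$. Substituting into (11) and using $\epsilon\le6\lambda/\eta$ completes the proof. ∎

### D.3 Proof of Theorem 4.2

> **Proof Roadmap.** The loss falls below $\widetilde L/e$ by the midpoint, and a high moment keeps it below $\widetilde L$. The second half of the run then gives conditional expected loss $\mathcal O(1/(\eta T))$. This cost arises only if the midpoint iterate has small margin.

Let $T'=\lfloor T/2\rfloor$, and let $\sigma$ be the first time after $\tau$ at which $L>\widetilde L$. By (6) and Lemma C.1, the process $L(w_t)^q$, started at $\tau$ and stopped at $\sigma\wedge T$, is a supermartingale. It starts at or below $(\widetilde L/e)^q$, so
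$$\mathbb P(\tau\le T',\ \sigma\le T)\le e^{-q}.$$
By Lemma D.3, the event $B=\{\tau>T'\}\cup\{\sigma\le T\}$ has probability at most $2Te^{-q}$. Since $L(w_T)\le1+R\le10\eta/\gamma^2$,
$$\mathbb E[L(w_T)\mathbf 1_B]\le\frac{20}{\gamma^2(\eta T)^4}.$$

For $T'\le t\le T$, define $Z_t=L(w_t)\mathbf 1\{\tau\le T',\ \sigma>t\}$. Lemma C.1 with exponent $1$ gives
$$\mathbb E_tZ_{t+1}\le Z_t-\frac{\eta\gamma^2}8Z_t^2.$$
By Jensen's inequality, $z_t=\mathbb E_{T'}Z_t$ satisfies $z_{t+1}\le z_t-\eta\gamma^2z_t^2/8$. While these values are positive, $1/z_{t+1}\ge1/z_t+\eta\gamma^2/8$. Thus
$$\mathbb E_{T'}Z_T\le\min\Big\{Z_{T'},\frac{16}{\gamma^2\eta T}\Big\}.$$

Let $\pi=\mathbb P(0\le h(w_{T'})\le q)$. If $h(w_{T'})<0$, then $Z_{T'}=0$ by (6). If $h(w_{T'})>q$, then $Z_{T'}\le e^{-q}$. Since $L(w_T)=Z_T$ outside $B$,
$$\mathbb EL(w_T)\le\frac{16\pi}{\gamma^2\eta T}+\frac{21}{\gamma^2(\eta T)^4}.$$
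Markov's inequality on the event $h(w_{T'})>q$ likewise gives
$$\mathbb P\big(L(w_T)>T^{-2}\big)\le\pi+2Te^{-q}+T^2e^{-q}\le\pi+\frac3\eta.$$
Part 1 follows from $\pi\le1$ and $\eta T\ge3$. Part 2 follows by bounding $\pi$ with Lemma D.4. ∎

### D.4 Proof of Corollary 4.3

Apply Theorem 4.1(1) for $\eta\le CT^{1/\alpha}\ln T$, and Theorem 4.1(2) for larger $\eta$. For every stepsize,
$$\mathbb P\Big(L(w_T)\ge\frac{cT^{-1-1/\alpha}}{\ln T}\Big)\ge\frac{cT^{-1/\alpha}}{\ln T}.$$
Since $\alpha\ge3/2$, the loss threshold exceeds $T^{-2}$ for large $T$. Both lower bounds follow.

For the upper bounds, take $\kappa=2+2/\gamma^2$ and $\eta=T^{1/\alpha}/\ln^\kappa T$. Lemma C.3(3) gives
$$T\,p_\mu\Big(\frac{\gamma^2}{9\eta}\Big)\ge c\ln^{\alpha\kappa}T.$$
Since $\alpha>1$, condition (1) holds for large $T$. Theorem 4.2(2) then gives $\mathbb EL(w_T)=\widetilde{\mathcal O}(T^{-1-2/\alpha})$ and $\mathbb P(L(w_T)>T^{-2})=\widetilde{\mathcal O}(T^{-1/\alpha})$. ∎
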